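# MINI-BATCH SELECTION AND RANK COLLAPSE OF TIED CONTRASTIVE EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In dimension $d\ge N-1$, the contrastive loss averaged over all mini-batches has the same minimizer as the full-batch loss, a simplex of rank $N-1$. We show that SGD with a constant step size loses almost all of these dimensions, and that the batch selection rule decides how many remain. We consider $N$ directly optimized unit embeddings, with the two views tied at initialization. With independent uniform batches of fixed size $B$, the number of singular values that do not tend to zero is almost surely $(\kappa+o(1))\sqrt N$, provided the initial rank is at least this large. The constant $\kappa$ is explicit. This holds for every step size when $B=2$ and for small step sizes when $B\ge3$. For $B=2$ and a full-rank start, using the harder of two random batches on a fixed fraction of the steps raises the count to $\Theta(N^{2/3})$, and any larger fixed number of candidates gives the same exponent. From a full-rank start, gradient descent on the averaged loss keeps $\Theta(N)$ dimensions.

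## 1 INTRODUCTION

Contrastive learning trains embeddings so that two views of one sample agree while different samples are told apart (Chen et al., 2020; Radford et al., 2021). Comparing all pairs among $N$ samples is expensive, so each update uses a mini-batch of $B$ samples.

Sreenivasan et al. (2023) proved that this costs nothing at the level of minimizers. If $d\ge N-1$, the loss averaged over all $\binom NB$ batches and the full-batch loss are both minimized by the simplex equiangular tight frame (ETF). Their simulations use projected SGD with a constant step size, and there the selection rule matters: random batches end further from the ETF than batches chosen for their high loss. This leads to our question: *How much of the optimal representation does constant-step SGD retain, and how does the answer depend on batch selection?*

We make two contributions, both for directly optimized embeddings with tied views. First, we determine to leading order the number of dimensions that survive uniform sampling. Second, for $B=2$, we show that preferring high-loss batches increases this number by a power of $N$.

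Earlier analyses of mini-batch contrastive losses mostly describe minimizers (Koromilas et al., 2024; Lee et al., 2025). Cho et al. (2023) also study high-loss selection, with a constant-factor comparison in a four-sample example and a stationarity guarantee for decreasing step sizes. Jing et al. (2022) trace dimensional collapse to strong augmentation and to depth, neither of which is present here.

The idea that gradient noise can make low-rank sets attractive is due to Chen et al. (2023) and Ziyin et al. (2023), who give local stability criteria. The closest quantitative result we know is by Daneshmand et al. (2020). They prove a lower bound of order $\sqrt{\text{width}}$ on the rank in batch-normalized linear networks with independent random layers. Our random matrices depend on the current state, and we obtain global, matching upper and lower bounds.

**Summary of Main Theoretical Results.** Let $G_t$ be the Gram matrix of the embeddings after $t$ steps, with eigenvalues $\lambda_1(G_t)\ge\dots\ge\lambda_N(G_t)$.

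**Definition 1 (Surviving rank).** The surviving rank of a trajectory is $R=\#\{k:\limsup_{t\to\infty}\lambda_k(G_t)>0\}$.

**Main findings.** Fix the batch size, temperature and step size, take a tied initialization of rank $N$, and let $N$ be large. Then, almost surely:

| Update | Surviving rank | Range |
|---|---|---|
| Uniform batch (Thm. 1) | $(\kappa+o(1))\sqrt N$ | $B=2$, or $B\ge3$ with a small step |
| Best of $m\ge2$ batches, mixed with uniform ones (Thm. 2) | $\Theta(N^{2/3})$ | $B=2$, fixed $m$ and mixing rate |
| Average of all batches (Prop. 2) | $\Theta(N)$ | any $B$ and step size |

## 2 PROBLEM SETTING

Let $U,V\in\mathbb R^{N\times d}$ have unit rows $u_i,v_i$. At inverse temperature $\beta>0$, the loss of a batch $\mathbb B$ of size $B$ is

$$
\mathcal L_{\mathbb B}(U,V)=-\frac1B\sum_{i\in\mathbb B}\left(\log\frac{e^{\beta u_i^\top v_i}}{\sum_{j\in\mathbb B}e^{\beta u_i^\top v_j}}+\log\frac{e^{\beta v_i^\top u_i}}{\sum_{j\in\mathbb B}e^{\beta v_i^\top u_j}}\right).
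$$

One step selects a batch, subtracts $\eta\nabla\mathcal L_{\mathbb B}$ from $(U,V)$, and normalizes every row. We assume a *tied* initialization $V_0=U_0$. The ETF optimum is tied, and by symmetry $V_t=U_t$ for all $t$. We write $G_t=U_tU_t^\top$ and $r_0=\operatorname{rank}U_0$.

Let $S$ be the $B\times B$ Gram matrix of the selected batch, and let $\Pi_{ij}=e^{\beta S_{ij}}/\sum_le^{\beta S_{il}}$. Differentiating shows that the step replaces the rows $U_{\mathbb B}$ by $M(S)U_{\mathbb B}$, where

$$
M(S)=\operatorname{diag}(ASA)^{-1/2}A,\qquad A=I+hQ,\qquad Q=2I-\Pi-\Pi^\top,\qquad h=\eta\beta/B. \tag{1}
$$

We call $(B,\beta,\eta)$ *admissible* if $B=2$ and $\eta>0$, or if $B\ge3$ and $0<\eta\le\eta_0(B,\beta)$. The threshold $\eta_0>0$ comes from Lemma 1 and does not depend on $N$ or $d$. For admissible parameters $M(S)$ is invertible, so $U_t$ has rank $r_0$ at every finite time.

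Put $\Delta(S)=M(S)^\top M(S)-I$. Let $S(s)$ be the identity matrix with entries $(1,2)$ and $(2,1)$ replaced by $s$. Define $a_0,a_1$ and $\kappa$ by

$$
\Delta_{12}(S(s))=-a_0-a_1s+O(s^2),\qquad \kappa=\sqrt{2a_1}\,/a_0 .
$$

Lemma 1 shows that $a_0,a_1>0$ and that

$$
\kappa^2=2+\frac{e^\beta}{\eta}\left(1-\Big(\frac{\eta\beta}{1+e^\beta+\eta\beta}\Big)^2\right)\quad(B=2),\qquad
\kappa^2=\frac{B(e^\beta+B-2)}{2\eta}+O_{B,\beta}(1)\quad(\eta\to0). \tag{2}
$$

Throughout, $c,C>0$ denote constants that do not depend on $N$, $d$ or $U_0$.

## 3 THEORETICAL RESULTS

We start with batches drawn independently and uniformly from all $\binom NB$ possibilities. This is SGD on the averaged loss.

**Theorem 1 (Uniform batches).** *Fix admissible $(B,\beta,\eta)$ and $\epsilon\in(0,1)$. For all sufficiently large $N$, every $d$ and every tied initialization, almost surely*

$$
\big|R-\min\{r_0,\kappa\sqrt N\}\big|\le\epsilon\sqrt N .
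$$

*Moreover, $\limsup_{t}t^{-1}\log\lambda_k(G_t)\le-c\,\epsilon N^{-3/2}$ for every $k\ge(\kappa+\epsilon)\sqrt N$.*

For $B=2$, $\beta=1$ and $\eta=1/2$, the values in the simulations of Sreenivasan et al. (2023), we get $\kappa\approx2.71$. The theorem also covers $d<N-1$, and shows that dimensions beyond about $\kappa\sqrt N$ are not used in the long run.

The next result bounds the time needed for collapse. It applies, for example, when SGD starts at the optimal ETF.

**Proposition 1 (Time to collapse).** *With admissible parameters, uniform batches and large $N$, suppose that the tied initialization satisfies $\lambda_{\lceil\sqrt N\rceil}(G_0)\ge1/N$. Then for all $k\ge C\sqrt N$ and all $t$,*

$$
\mathbb E\log\lambda_k(G_t)\le C\log N-ckt/N^2 .
$$

Collapse therefore occurs within $O(N^{3/2}\log N)$ steps, before most pairs of samples have shared a batch. Its cause is the sampling noise, as the next result shows.

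**Proposition 2 (No sampling noise).** *Fix any $B\ge2$ and $\beta,\eta>0$. For large $N$, projected gradient descent on the average of all batch losses, from a tied initialization of rank $N$, has $R\ge cN$.*

To prove Theorem 1 we track the volume spanned by $k$ generic linear combinations of the columns of $U_t$. For $k=O(\sqrt N)$, its logarithmic growth rate is proportional to

$$
k\Lambda-a_1\pi_k-\tfrac12a_0^2k^2+o(N).
$$

Here $\Lambda$ does not depend on $k$, and $\pi_k\le N$ is the part of $\operatorname{tr}G$ captured by these $k$ directions. The quadratic term comes from the noise. The rate is never positive, and at $k=R$ it vanishes with $\pi_R=N$. These two facts determine $R$. Most of the work goes into controlling states with very uneven leverage scores or one dominant eigenvalue.

## 4 ADAPTIVE BATCH SELECTION

We now take $B=2$ and consider a form of Ordered SGD (Kawaguchi & Lu, 2020; Cho et al., 2023).

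**BEST-OF-$m$.** Fix an integer $m\ge2$ and $\omega\in(0,1)$. With probability $\omega$, use a uniform batch. Otherwise draw $m$ independent uniform batches and use the one with the largest current loss, breaking ties at random. The uniform steps play a role similar to the RAND variants of Sreenivasan et al. (2023).

**Theorem 2 (Best of $m$ batches).** *Let $B=2$, and fix $\beta,\eta>0$, $m\ge2$ and $\omega\in(0,1)$. For all sufficiently large $N$, every $d$ and every tied initialization, almost surely*

$$
c\min\{r_0,N^{2/3}\}\le R\le\min\{r_0,CN^{2/3}\}.
$$

As in load balancing (Azar et al., 1999), the second choice changes the order of growth, and further choices change only the constant. Informally, at rank $R$ a typical similarity has size $R^{-1/2}$. Uniform sampling averages out the signs of the similarities and leaves a restoring force of order $1/R$. Comparing two batches keeps a force of order $R^{-1/2}$. The noise has strength $R/N$, so the balance moves from $N^{1/2}$ to $N^{2/3}$.

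## 5 CONCLUSION

For tied, directly optimized embeddings, equality of the mini-batch and full-batch minimizers does not describe what constant-step SGD learns. Uniform sampling keeps about $\kappa\sqrt N$ dimensions. For $B=2$, best-of-$m$ selection keeps order $N^{2/3}$, which is a polynomial gain but still far below the rank of the ETF. Our results are asymptotic in $N$. They do not cover untied views, parameterized encoders, reshuffled partitions or the greedy rules BcS and ScB of Sreenivasan et al. (2023). Determining the surviving rank in those settings remains open.

## A ADDITIONAL DEFINITIONS

Constants may depend on $B,\beta,\eta,m,\omega$, and $N$ is large. Let $\mathcal E$ be the compact convex set of $B\times B$ correlation matrices, $J$ the all-ones matrix, and $\sigma=\|S-I\|_F$. For the current Gram matrix $G$, put

$$
n_p=\sum_{i,j}|G_{ij}|^p,\quad \Gamma_i=\sum_jG_{ij}^2,\quad \zeta=\frac{\lambda_1}N,\quad q=\frac{n_2+\mathbf 1^\top G\mathbf 1}N,\quad \nu=\frac{B(B-1)}{N(N-1)}.
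$$

We use $\Gamma_i\le\lambda_1$, $\ 1/N\le\zeta\le1$ and $\lambda_1^2\le n_2\le N\lambda_1$. For a uniform batch, the first of these gives $\mathbb E[\sigma^2\mid i\in\mathbb B]\le C\zeta$.

For a function $\Phi$ of the state, $\delta\Phi$ is its change in one step and $\mathcal D\Phi$ is the expectation of $\delta\Phi$ over the batch. Write $\mathrm{av}_T(Y)=T^{-1}\sum_{t<T}Y(U_t)$ and $\mathrm{av}(Y)=\limsup_T\mathrm{av}_T(Y)$. If $\Phi$ has bounded increments, the martingale strong law gives

$$
\Phi(U_T)/T-\mathrm{av}_T(\mathcal D\Phi)\to0\quad\text{almost surely}. \tag{3}
$$

In particular, $\mathrm{av}(\mathcal D\Phi)\le0$ if $\Phi$ is also bounded above. All statements about time averages hold almost surely.

## B PROOFS OF THE MAIN RESULTS

### B.1 THE UPDATE MATRIX

**Lemma 1.** *There is $\eta_0(B,\beta)>0$ such that the following hold for admissible parameters.*

*(i) The matrix $M(S)$ is smooth near $\mathcal E$, equivariant under relabeling, invertible, and has no zero entry. Also $\langle\Delta(S),S\rangle=0$. The matrix $M(I)$ is symmetric with unit rows, $\Delta(I)=-a_0(J-I)$, $a_0,a_1>0$, and (2) holds.*

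*(ii) Let $C_1=-\min_{S,i,j}\log M_{ij}(S)^2$ and $L_0=4(BC_1+a_0B^2)$. For $\ell\in\mathbb R^B$, put $L=\max\ell-\min\ell$ and $\ell_i'=\log\sum_jM_{ij}^2e^{\ell_j}$. If $L\le L_0$, then*

$$
\sum_i(\ell'_i-\ell_i)\ge a_0\sum_{i\ne j}S_{ij}+c(L^2+\sigma^2).
$$

*Proof.* The matrix $A$ is strictly diagonally dominant if $B=2$ or $\eta\beta<1$. This gives smoothness and invertibility. The new rows have unit norm, so $\operatorname{tr}(MSM^\top)=B$, which says $\langle\Delta,S\rangle=0$. Apart from the positivity of $a_0,a_1$ and (2), checked below, the rest of (i) follows from (1).

Let $g(S)=\sum_i\log\sum_jM_{ij}^2$ and $\mathsf T_{ij}=A_{ij}^2/\sum_lA_{il}^2$. Then

$$
\sum_i(\ell_i'-\ell_i)=g(S)+\sum_j\Big(\sum_i\mathsf T_{ij}-1\Big)\ell_j+\sum_i\Big(\log\sum_j\mathsf T_{ij}e^{\ell_j}-\sum_j\mathsf T_{ij}\ell_j\Big). \tag{4}
$$

Some $\ell_j$ differs from any given weighted mean by at least $L/2$, and $e^x-1-x\ge\frac13\min\{|x|,x^2\}$. So the last sum is at least $\log(1+\frac1{12}\mathsf T_{\min}\min\{L,L^2\})$, where $\mathsf T_{\min}$ is the smallest entry of $\mathsf T$.

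*Case $B=2$.* With $s=S_{12}$,

$$
M=\frac1{\sqrt{1-2\tau s+\tau^2}}\begin{pmatrix}1&-\tau\\-\tau&1\end{pmatrix},\qquad \tau(s)=\frac{\eta\beta}{1+e^{\beta(1-s)}+\eta\beta}\in(0,1).
$$

The function $a(s)=2\tau/(1+\tau^2)$ has positive derivative, and $\Delta_{12}=-a(s)/(1-sa(s))$. Thus $a_0=a(0)$ and $a_1=a'(0)+a_0^2$. Since $\tau'/\tau^2=e^\beta/\eta$ at $s=0$, formula (2) follows. The middle term of (4) vanishes, and $g=-2\log(1-sa(s))\ge2a_0s+cs^2$. This proves (ii).

*Case of small $h$.* Here constants depend only on $B$ and $\beta$. Put $p=1/(e^\beta+B-1)$. Uniformly with two derivatives in $S$,

$$
\Delta_{12}=-2h(\Pi_{12}+\Pi_{21})+O(h^2),\qquad g=4h\sum_{i\ne j}\Pi_{ij}S_{ij}+O(h^2).
$$

Hence $a_0=4hp+O(h^2)$ and $a_1=4h\beta p(1-p)+O(h^2)$, which gives (2). Strong convexity of $y\mapsto\log(e^\beta+\sum_je^{\beta y_j})$ on $[-1,1]^{B-1}$ gives

$$
\sum_{i\ne j}(\Pi_{ij}(S)-p)S_{ij}\ge c\sigma^2. \tag{5}
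$$

We have $g(I)=0$. The linear part of $g$ at $I$ is $a_0\sum_{i\ne j}S_{ij}$, because $\operatorname{tr}\Delta=-\sum_{i\ne j}\Delta_{ij}S_{ij}$. Therefore $g\ge a_0\sum_{i\ne j}S_{ij}+ch\sigma^2$ for small $h$.

The off-diagonal entries of $\mathsf T$ are of order $h^2$, with derivatives $O(h^2)$, and $\mathsf T(I)$ is doubly stochastic. So the middle term of (4) is at least $-Ch^2\sigma L$. Since $L_0=O(\log(1/h))$, the last term is at least $ch^2L^2/\log(1/h)$. The form $ch\sigma^2-Ch^2\sigma L+ch^2L^2/\log(1/h)$ is positive definite for small $h$. $\square$

### B.2 VOLUME POTENTIALS

Tracking $k$-volumes is the standard way to compute Lyapunov exponents (Newman, 1986). We use a family of volumes based on the change of basis of Lewis (1978). For $X\in\mathbb R^{N\times k}$ of rank $k$ with rows $x_i$, and $0<\theta\le2$, put

$$
\Psi_\theta(X)=\frac k\theta\min_{H\succ0,\ \det H=1}\log\Big(\frac1N\sum_i(x_i^\top Hx_i)^\theta\Big).
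$$

The minimum is attained because the rows span $\mathbb R^k$. We have $\Psi_1=\log\det(kX^\top X/N)$. By the power mean inequalities, $\Psi_\theta$ increases with $\theta$ and $|\Psi_\theta-\Psi_1|\le C_\theta k\log N$.

A step acts on $X$ by replacing $X_{\mathbb B}$ with $M(S)X_{\mathbb B}$, where $S$ is computed from $U$. Primes denote values after the step. Put $\xi_i=|x_i|^{\theta-1}x_i$, with $\xi_i=0$ if $x_i=0$, and $\Omega=\sum_i\xi_i\xi_i^\top$.

Multiplying $X$ on the right by an invertible matrix commutes with the step and shifts $\Psi_\theta$ by a constant. When computing $\delta\Psi_\theta$, we may therefore assume that $H=I$ is the minimizer. By the first-order condition, after scaling, $\Omega=I$. In this position define

$$
w_i=|\xi_i|\le1,\quad \bar w=\sqrt{k/N},\quad W_\theta=\sum_i(w_i-\bar w)^2\le2k,\quad E=\sum_{i\in\mathbb B}(\xi_i'\xi_i'^\top-\xi_i\xi_i^\top).
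$$

Let $\rho_{ij}$ be the cosine between $x_i$ and $x_j$, giving zero rows an arbitrary direction. Write $|w_{\mathbb B}|^2=\sum_{i\in\mathbb B}w_i^2$.

**Lemma 2.** *For $\theta\le1$, in any position, $\theta\Psi_\theta\ge\log\det(k\Omega/N)$. In the position above, $\theta\,\delta\Psi_\theta\ge\log\det(I+E)$. Both inequalities are reversed for $\theta\ge1$. For each $\theta$, $-C\le\delta\Psi_\theta\le C|w_{\mathbb B}|^2$.*

*Proof.* Jensen's inequality gives $(x_i^\top Hx_i)^\theta\ge\xi_i^\top H^\theta\xi_i$ for $\theta\le1$, and the reverse for $\theta\ge1$. Also $\min_{\det H=1}\operatorname{tr}(H^\theta\Omega)=k(\det\Omega)^{1/k}$. This proves the first inequality. It is an equality in the chosen position, which gives the second.

Taking $H=I$ after the step gives $\delta\Psi_\theta\le\operatorname{tr}E/\theta\le C|w_{\mathbb B}|^2$. The same bound for the inverse step $M^{-1}$ gives $\delta\Psi_\theta\ge-C$. $\square$

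With sums over ordered pairs $i\ne j$ in the batch, define

$$
\mathsf l=a_0\sum w_iw_j(S_{ij}-\rho_{ij}),\quad \mathsf s=|w_{\mathbb B}|^2\sigma^2,\quad \mathsf v=\sum(w_i-w_j)^2,\quad \mathsf r=\sum w_iw_j\rho_{ij}^2,\quad \mathsf n=\sum w_i^2w_j^2 .
$$

**Lemma 3 (One step).** *There is $\vartheta\in(0,1)$ such that, for every batch,*

$$
\delta\Psi_\vartheta\ge\mathsf l+c(\mathsf s+\mathsf v)-C(\mathsf r+\mathsf n),\qquad
\delta\Psi_2\le\mathsf l+C(\mathsf s+\mathsf r)-c(\mathsf v+\mathsf n).
$$

*In each inequality the weights and cosines are those of the corresponding exponent.*

*Proof.* **Step 1: the trace.** Put $f=\operatorname{tr}E/\theta-\mathsf l$ and $z_{ij}=\sqrt{w_iw_j}\rho_{ij}$ for $i\ne j$. Since $x_i^\top x_j=(w_iw_j)^{1/\theta-1/2}z_{ij}$, the function $f$ is continuous in $(w_{\mathbb B},S,z)$. It is homogeneous of degree two in $(w_{\mathbb B},z)$.

Normalize $\sum_{i\in\mathbb B}w_i=B$ and allow all $S,\rho\in\mathcal E$. The parameter set is then compact. Near the base point $(\mathbf 1,I,0)$, $f$ is smooth, and it vanishes there with its gradient. Indeed, the $w$-gradient vanishes by symmetry, and at $w_{\mathbb B}=\mathbf 1$ the first-order part of $\operatorname{tr}E/\theta$ is $\langle\Delta(I),\rho-S\rangle=\mathsf l$.

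We use the following observation for $\pm f$. Split the coordinates, centered at the base point, into $(y,y')$. If the function is at least $c|y|^2$ on the slice $y'=0$, then it is at least $\frac c2|y|^2-C|y'|^2$ everywhere. Near the base point this follows from Taylor's theorem, and elsewhere from compactness.

For $\theta=2$, take $y'=(S-I,z)$. On the slice, $2f=|\mathsf T(I)w_{\mathbb B}|^2-|w_{\mathbb B}|^2\le-c\,\mathsf v$, since $\mathsf T(I)$ is doubly stochastic with positive entries. Hence

$$
f\le C(\mathsf s+\mathsf r)-c\,\mathsf v. \tag{6}
$$

For small $\theta$, take $y'=z$. On the slice the $x_i$ are orthogonal. Rescale so that the largest $|x_i|$ is one, and put $\ell_i=\log|x_i|^2\in[-L,0]$, allowing $L=\infty$. Then $\operatorname{tr}E=\sum_i(e^{\theta\ell_i'}-e^{\theta\ell_i})$.

If $L>L_0$ and $\theta L_0\le1$, then $\ell_i'\ge-C_1$ and $\sum_ie^{\theta\ell_i}\le B-\theta L_0/2$. Thus $f\ge L_0/2-BC_1-a_0B^2=L_0/4$.

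If $L\le L_0$, use $e^{\theta\ell_i'}-e^{\theta\ell_i}\ge\theta e^{\theta\ell_i}(\ell_i'-\ell_i)$, together with $|w_iw_j-1|\le\theta L$ and $|\ell_i'-\ell_i|\le L+C\sigma$. Lemma 1(ii) gives $f\ge c(L^2+\sigma^2)-C\theta L(L+\sigma)$.

Fix $\theta=\vartheta$ so small that the last error is absorbed and $Be^{-\vartheta C_1}\ge3/2$. In both cases $f\ge c(\mathsf s+\mathsf v)$ on the slice. Hence, everywhere,

$$
f\ge c(\mathsf s+\mathsf v)-C\mathsf r. \tag{7}
$$

**Step 2: the determinant for $\theta=\vartheta$.** Order the batch so that $w_1\ge w_2\ge\cdots$. As $w_2/w_1\to0$,

$$
E=\Big(\sum_i|M_{i1}|^{2\vartheta}-1\Big)\xi_1\xi_1^\top+o(w_1^2),
$$

uniformly in nuclear norm, and the coefficient is at least $1/2$. So for a small constant $\epsilon'$, the condition $w_2\le\epsilon'w_1$ implies $\log\det(I+E)\ge w_1^2/4$. The claim then follows from Lemma 2 after decreasing $\epsilon'$ and $c$, because $|\mathsf l|\le C\epsilon'w_1^2$ and $\mathsf s+\mathsf v\le Cw_1^2$.

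If $w_2>\epsilon'w_1$, then $\|E\|_F^2\le Cw_1^4\le C\mathsf n$. When $\|E\|_F\le1/2$, use $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2$ and (7). Otherwise $\mathsf n\ge c$, and the claim follows from $\delta\Psi_\vartheta\ge-C$.

**Step 3: the determinant for $\theta=2$.** The eigenvalues of $E$ lie in $(-1,C]$, so $\log\det(I+E)\le\operatorname{tr}E-\epsilon'\|E\|_F^2$ for every small $\epsilon'$. At the base point, $\|E\|_F^2=B(B-1)a_0^2>0$. Continuity, homogeneity and $w_i\le1$ give $\|E\|_F^2\ge c\,\mathsf n-C(\mathsf s+\mathsf v+\mathsf r)$. Combine this with (6), taking $\epsilon'$ small. $\square$

For $k\le r_0$, let $F\in\mathbb R^{d\times k}$ have independent $\mathcal N(0,1/k)$ entries, and put $\Phi_{\theta,k}(U)=\mathbb E_F\Psi_\theta(UF)$. This function has bounded increments. Let $\mathrm e_k$ be the $k$-th elementary symmetric polynomial in the eigenvalues of $G$. Then

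$$
\Phi_{\vartheta,k}\le\Phi_{1,k}\le\log\frac{k!\,\mathrm e_k}{N^k}\le0,\qquad
\Big|\Phi_{\theta,k}-\sum_{j\le k}\log\lambda_j\Big|\le Ck\log N. \tag{8}
$$

The upper bounds follow from Jensen's inequality and Cauchy–Binet. For the lower bound, keep only the top $k$ eigendirections of $U^\top U$. Every inequality below for $X=UF$ may be averaged over $F$, and $\mathrm{av}$ includes this expectation.

### B.3 DRIFT ESTIMATES

The identity $\Omega=I$ gives $\sum_iw_i^2=k$ and $\sum_jw_j^2\rho_{ij}^2=1$. With sums over all of $[N]$, it follows that

$$
\sum_{i,j}w_iw_j\rho_{ij}^2\le N,\qquad 0\le\sum_{i,j}w_iw_j\rho_{ij}\le N,\qquad \sum_{i,j}w_iw_j|\rho_{ij}|\le N\sqrt k, \tag{9}
$$

$$
k^2-k\le\sum_{i\ne j}w_i^2w_j^2\le k^2,\qquad \sum_{i,j}(w_i-w_j)^2\ge NW_\theta. \tag{10}
$$

For the last bound, put $x=\sum_iw_i/\sqrt{kN}\in[0,1]$. Its two sides are $2Nk(1-x^2)$ and $2Nk(1-x)$.

**Lemma 4.** *For uniform batches,*

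$$
N^2\mathcal D\Psi_\vartheta\ge ckq-C(N+k^2),\qquad N^2\mathcal D\Psi_2\le Ckq+CN-cNW_2-ck^2 .
$$

*Proof.* The positive semidefinite form $\mathcal F(w)=w^\top Gw+\sum_i\Gamma_iw_i^2$ has norm at most $2\lambda_1$, and $\mathcal F(\bar w\mathbf 1)=kq$. Hence

$$
kq\le2\mathcal F(w)+4NW_\theta,\qquad \mathcal F(w)\le2kq+4\lambda_1W_\theta .
$$

Averaging over the batch gives $\mathbb E\,\mathsf l=\nu a_0(w^\top Gw-\sum_{i,j}w_iw_j\rho_{ij})$ and

$$
\nu\Big(\sum_i\Gamma_iw_i^2-k\Big)\le\mathbb E\,\mathsf s\le C\nu\Big(\sum_i\Gamma_iw_i^2+kq\Big).
$$

Insert these, (9) and (10) into Lemma 3. In the upper bound, absorb the term $C\lambda_1W_2$ using $\lambda_1W_2\le\epsilon'NW_2+\lambda_1^2W_2/(\epsilon'N)$ and $\lambda_1^2W_2/N\le2kq$. $\square$

**Lemma 5 (Third moments).** *For uniform batches, and for BEST-OF-$m$,*

$$
N\mathcal Dn_3\le-cn_3+C\sqrt\zeta\,n_3+CN+Cn_2^{3/2}/N .
$$

*Proof.* Under either rule, every batch has probability within constant factors of uniform. Each column of $M(I)$ is a unit vector with no zero entry, so its $\ell_3$ norm is less than one. By homogeneity and compactness, for $y\in\mathbb R^B$,

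$$
\|M(S)y\|_3^3-\|y\|_3^3\le(-c+C\sigma)\|y\|_3^3+C\sum_{i\ne j}|y_iy_j|^{3/2}.
$$

Apply this to $y=(G_{il})_{i\in\mathbb B}$ for each $l\notin\mathbb B$. Entries inside the batch change $n_3$ by at most $B^2$. With $\psi_l=\sqrt{\Gamma_l/N}$, averaging gives

$$
N\mathcal Dn_3\le-cn_3+C\sqrt\zeta\,n_3+CN+CN\sum_l\psi_l^3 .
$$

The entrywise square $G\circ G$ is positive semidefinite. By Cauchy–Schwarz and Hölder,

$$
N\sum_l\psi_l^3=\psi^\top(G\circ G)\mathbf 1\le\sqrt{n_2\,\psi^\top(G\circ G)\psi}\le n_2^{1/2}\Big(n_3\sum_l\psi_l^3\Big)^{1/3}.
$$

Thus $N\sum_l\psi_l^3\le(n_3\,n_2^{3/2}/N)^{1/2}$, and Young's inequality finishes the proof. $\square$

### B.4 PROOF OF THEOREM 1

Batches are uniform in this section. Fix $K\ge\max\{\kappa+2,1/\epsilon\}$, on which constants may now depend. If $r_0<\sqrt N/K$, the theorem is immediate. Assume $r_0\ge\sqrt N/K$, and consider $k\le\min\{r_0,K\sqrt N\}$.

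Apply (3) and Lemma 4 to $\Phi_{\vartheta,k}\le0$ with $k=\lceil\sqrt N/K\rceil$. Then apply them to $\Phi_{\vartheta,k}-\Phi_{2,k}\le0$ for each $k$ in our range. This gives

$$
\mathrm{av}(q)\le C\sqrt N,\qquad \mathrm{av}(W_2)\le C. \tag{11}
$$

We also have $W_1\le4W_2$. In the position for $\theta=2$, the matrix $\sqrt{\bar w}X$ has rows of length $\sqrt{\bar ww_i}$, a number between $\bar w$ and $w_i$. It is thus within Frobenius distance $\sqrt{W_2}$ of the matrix with rows $\xi_i$, which has orthonormal columns. Its polar factor is at least as close, and the row lengths of that factor are the weights for $\theta=1$. The triangle inequality gives the claim.

Markov's inequality and (11) bound the frequency of a dominant eigenvalue by $O(N^{-1/2})$. We need slightly more. The argument is modeled on the self-improvement in Gehring (1973).

**Lemma 6.** *For fixed $\alpha\in(0,1)$ and large $N$, $\mathrm{av}(\mathbb 1[\zeta\ge\alpha])\le C_\alpha/(\sqrt N\log N)$.*

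*Proof.* Let $N^{1/4}\le k\le N^{1/3}$ and $\varphi_k=\Phi_{\vartheta,k}/k$. If $\zeta\ge\alpha$, then

$$
k!\,\mathrm e_k\le(N-\lambda_1)^k+k\lambda_1(N-\lambda_1)^{k-1}\le kN^k(1-\alpha)^{k-1},
$$

so $\varphi_k\le-\alpha/2$ by (8).

We next show that $kq\le\epsilon'N$ implies $\varphi_k>-\alpha/8$, for a small $\epsilon'=\epsilon'(\alpha)$. Gram–Schmidt on the columns of $\sqrt k\,UF$ writes $\Phi_{1,k}$ as a sum of $k$ terms $\mathbb E\log(Y/N)$. Given the earlier columns, $Y$ is a quadratic form in a standard Gaussian vector. Its matrix is positive semidefinite, with trace at least $N-\sqrt{kn_2}\ge N(1-\sqrt{\epsilon'})$ and Frobenius norm at most $\sqrt{\epsilon'}N$.

The normalized variable $\hat Y=Y/\mathbb EY$ therefore has variance $O(\epsilon')$. It is a convex combination of squared Gaussians, so concavity of the logarithm bounds the second moment of the negative part of $\log\hat Y$. Splitting at $\hat Y=1/2$ gives $\mathbb E\log\hat Y\ge-C\sqrt{\epsilon'}$. Hence $\Phi_{1,k}/k\ge-C\sqrt{\epsilon'}$.

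For $X=UF$, Lemma 2 gives $\vartheta\Psi_\vartheta\ge\Psi_1-k(1-\vartheta)\log\max_i|x_i|^2$. Each $|x_i|^2$ has law $\chi_k^2/k$, so $\mathbb E\log\max_i|x_i|^2\le C\sqrt{\log N/k}=o(1)$. This proves the implication.

By Lemmas 2 and 4,

$$
N^2\mathcal D\varphi_k\ge cq-CN/k,\qquad |\delta\varphi_k|\le C/k,\qquad \mathbb E(\delta\varphi_k)_+\le C/N .
$$

These imply $\mathbb E|\delta\varphi_k|\le C/N$, and then $\mathbb E(\delta\varphi_k)^2\le C/(kN)$.

Choose a smooth function $\chi$ with $0\le\chi'\le1$, with $\chi'=1$ on $(-\infty,-\alpha/2]$, and with $\chi=0$ on $[-\alpha/4,\infty)$. When $\varphi_k>-\alpha/8$, one step does not change $\chi(\varphi_k)$. Taylor's theorem gives

$$
N^2\mathcal D\chi(\varphi_k)\ge cq\,\mathbb 1[\zeta\ge\alpha]-C_\alpha\frac Nk\,\mathbb 1[N/k<q/\epsilon'].
$$

Sum over the powers of two in $[N^{1/4},N^{1/3}]$. The negative terms form a geometric sum, of total at most $C_\alpha q$. Since $\chi\le0$, (3) and (11) give $\log N\cdot\mathrm{av}(q\,\mathbb 1[\zeta\ge\alpha])\le C_\alpha\sqrt N$. Finally, $q\ge\alpha^2N$ when $\zeta\ge\alpha$. $\square$

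Call $Y$ *negligible* if $\mathrm{av}(|Y|)\le\epsilon_N$, where $\epsilon_N\to0$ is deterministic and uniform in $k$, $d$ and $U_0$. Put $Z=1+q/\sqrt N+W_1$. Then $\mathrm{av}(Z)\le C$, and always $Z\le C\sqrt N$. By Lemma 6, $\sqrt\zeta\,Z$ is negligible.

By (3) and Lemma 5, together with $n_3\le n_2$ and $\sqrt{n_2}\le N\sqrt\zeta$, we have $\mathrm{av}(n_3)\le C\,\mathrm{av}(\sqrt\zeta\,n_2)+CN$. Since $n_2\le N^{3/2}Z$, the quantity $n_3/N^{3/2}$ is negligible too.

Let $P$ be the orthogonal projection onto the column space of $UF$, and define

$$
\pi_k=\mathbb E_F\langle P,G\rangle,\qquad \Lambda=(a_0\mathbf 1^\top G\mathbf 1+a_1n_2)/N .
$$

Note that $0\le\pi_k\le N$ and that $\pi_k$ increases with $k$.

**Lemma 7 (Exact drift).** *The quantity $N\big[\mathcal D\Phi_{1,k}-\nu(k\Lambda-a_1\pi_k-\frac12a_0^2k^2)\big]$ is negligible.*

*Proof.* Write $P=OO^\top$, where $O$ has orthonormal columns and rows $o_j$, and put $p_j=P_{jj}$. Then $E=\sum_{j,l\in\mathbb B}\Delta_{jl}o_jo_l^\top$. The eigenvalues of $I+E$ lie in $[c,C]$, so

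$$
\delta\Psi_1=\operatorname{tr}E-\tfrac12\|E\|_F^2+O(\|E\|_F^3).
$$

**Step 1: second and third order.** Write $E=E_0+E_1$ with $E_0=-a_0\sum_{j\ne l}o_jo_l^\top$. Then $\|E_1\|_F\le C\sigma\sum_{j\in\mathbb B}p_j$. Since $\sum_jp_j^2\le8(k^2/N+W_1)\le CZ$, we get $N\,\mathbb E\|E_1\|_F^2\le C\zeta Z$.

Expand $\|E_0\|_F^2=a_0^2\sum_{j\ne l}\sum_{j'\ne l'}P_{jj'}P_{ll'}$. Using $\sum_{j,l} P_{jl}^2=k$ and $\sum_{j,l}|P_{jl}|\le N\sqrt k$, we obtain

$$
\mathbb E\|E_0\|_F^2=\nu a_0^2k^2+O(k^{3/2}/N^2),\qquad \mathbb E\|E_0\|_F^3\le\frac C{N^2}\Big(\sum_jp_j^{3/2}\Big)^2\le\frac{CkZ}{N^2}.
$$

Also $\|E_1\|_F\le C$ and $k/N\le K\sqrt\zeta$. Bounding the cross term by Cauchy–Schwarz, the second- and third-order terms have expectation $-\frac12\nu a_0^2k^2+O(\sqrt\zeta Z+N^{-1/4})/N$.

**Step 2: first order.** Put $D=P-(k/N)G$, which has trace zero. Since $\langle\Delta,S\rangle=0$, we have $\operatorname{tr}E=\sum_{j,l\in\mathbb B}\Delta_{jl}D_{jl}$.

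Let $\gamma_j$ be $(|(G\mathbf 1)_j|+\Gamma_j)/N$ plus the average of this quantity over $j$. Then $\gamma_j\le C\sqrt\zeta$ and $\sum_j\gamma_j^2\le C\zeta q$. An entry of $S$ with one index equal to $j$ and the other random has conditional mean and second moment $O(\gamma_j)$. The same holds if both indices are random. Taylor expansion of $\Delta$ at $I$ therefore gives

$$
\big|\mathbb E[\Delta_{jj}\mid j\in\mathbb B]\big|\le C\gamma_j,\qquad
\mathbb E[\Delta_{jl}\mid j,l\in\mathbb B]=-a_0-a_1G_{jl}+O(G_{jl}^2+\gamma_j+\gamma_l).
$$

With $x_j=\sqrt{p_j}-\bar w$, we have $|D_{jj}|\le x_j^2+2\bar w|x_j|$. So $N$ times the diagonal contribution is at most

$$
C\sqrt\zeta\,W_1+C\sqrt{W_1\zeta kq/N}\le C\sqrt\zeta\,Z .
$$

Next, $\|D\|_F^2\le k+k^2n_2/N^2\le C\sqrt NZ$. By Cauchy–Schwarz, $N$ times the contribution of the off-diagonal remainders is at most

$$
\frac CN\|D\|_F\,(n_3+N\zeta q)^{1/2}\le C\big(Z(n_3/N^{3/2}+\zeta Z)\big)^{1/2}.
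$$

This is negligible, by Cauchy–Schwarz in the time average. The main term is

$$
-\nu\langle D,a_0J+a_1G\rangle=\nu\big(k\Lambda-a_1\langle P,G\rangle-a_0\mathbf 1^\top P\mathbf 1\big).
$$

**Step 3: the mean direction.** It remains to show that $\mu=\mathbf 1^\top P\mathbf 1/N\in[0,1]$ is negligible. Put $z=O^\top\mathbf 1/\sqrt N$ and $y=Oz$. Then $|y|^2=|z|^2=\mu$ and $\sum_jy_j=\sqrt N\mu$.

Let $b_j(S)$ be the column sums of $M(S)$. They all equal the same number $b$ at $S=I$, and $b^2=1-(B-1)a_0<1$. With $\tilde z=N^{-1/2}\sum_{j\in\mathbb B}(b_j-1)o_j$, we have $\mu'=(z+\tilde z)^\top(I+E)^{-1}(z+\tilde z)$. Hence

$$
\delta\mu=2z^\top\tilde z-z^\top Ez+O(|\tilde z|^2+|Ez|^2).
$$

We have $\mathbb E|\tilde z|^2\le Ck/N^2$. The decomposition $E=E_0+E_1$ gives $\mathbb E|Ez|^2\le C(k/N^2+\zeta/N)$. Replacing $S$ by $I$ in the first two terms changes their expectation by $O(\sqrt\zeta/N)$. Therefore

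$$
N\mathcal D\mu=-2B(1-b)\mu+B(1-b^2)\mu^2+O(\sqrt\zeta)\le-B(1-b)^2\mu+C\sqrt\zeta .
$$

Applying (3) to $\mathbb E_F\mu$ gives $\mathrm{av}(\mu)\le C\,\mathrm{av}(\sqrt\zeta)=o(1)$. $\square$

*Proof of Theorem 1.* By (3), (8) and Lemma 7, simultaneously for all $k\le\min\{r_0,K\sqrt N\}$,

$$
\frac1{\nu T}\sum_{j\le k}\log\lambda_j(G_T)=k\,\mathrm{av}_T(\Lambda)-a_1\mathrm{av}_T(\pi_k)-\tfrac12a_0^2k^2+\mathrm{err}_{k,T}, \tag{12}
$$

where $\limsup_T|\mathrm{err}_{k,T}|=o(N)$.

Put $x_*=\min\{r_0/\sqrt N,\kappa\}$ and $k_*=\lfloor x_*\sqrt N\rfloor$. The left side of (12) has nonpositive upper limit, $\pi_{k_*}\le N$, and $a_1=a_0^2\kappa^2/2$. So

$$
\mathrm{av}(\Lambda)\le\Big(\frac{a_0^2}2\Big(\frac{\kappa^2}{x_*}+x_*\Big)+o(1)\Big)\sqrt N. \tag{13}
$$

*Upper bound.* Let $k=\lceil(\kappa+\epsilon)\sqrt N\rceil$. If $k>r_0$, then $\lambda_k=0$. Otherwise $x_*=\kappa$. Subtract (12) at $k_*$ from (12) at $k$, and use $\pi_k\ge\pi_{k_*}$ and (13):

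$$
(k-k_*)\limsup_T\frac{\log\lambda_k(G_T)}{\nu T}\le(k-k_*)\Big(a_0^2\kappa\sqrt N-\frac{a_0^2}2(k+k_*)\Big)+o(N)=-\frac{a_0^2\epsilon^2}2N+o(N).
$$

This proves the decay rate for this $k$, and hence for all larger $k$. It also gives $R\le\min\{r_0,(\kappa+\epsilon)\sqrt N\}$.

*Lower bound.* By definition $\lambda_{R+1}(G_t)\to0$. We claim that $\pi_R(U_t)\to N$. In an eigenbasis of $G$, the range of $P$ is the column space of $\operatorname{diag}(\sqrt{\lambda_j})\binom{F_1}{F_2}$, where $F_1$ is $R\times R$ and both blocks are Gaussian. Multiplying on the right by $F_1^{-1}$ shows that

$$
0\le N-\langle P,G\rangle\le\min\big\{N,\ \lambda_{R+1}\big(N+\|F_2F_1^{-1}\|_F^2\big)\big\}.
$$

Dominated convergence proves the claim.

Along some sequence of times, $\lambda_R(G_T)$ stays bounded away from zero. Along that sequence the left side of (12) at $k=R$ tends to zero. With $x=R/\sqrt N$, (12) and (13) give

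$$
(x-x_*)(x-\kappa^2/x_*)\le o(1).
$$

Since $\kappa^2/x_*\ge x_*$, this rules out $x<x_*-\epsilon$ for large $N$. $\square$

### B.5 PROOF OF THEOREM 2

The loss of a pair is an increasing function of its similarity. Given $G$, the pair $\{i,j\}$ is therefore selected with probability $\phi(G_{ij})/\binom N2$, for a nondecreasing function $\phi:[-1,1]\to[\omega,m]$ that depends on $G$.

Let $s,s'$ be the similarities of two independent uniform pairs. We have $\mathbb Es\ge-1/(N-1)$, $\ \mathbb E\max\{s,s'\}=\mathbb Es+\frac12\mathbb E|s-s'|$, and $\mathbb E|s-s'|\ge\mathbb E|s|-|\mathbb Es|$. Thus $\mathbb E[\phi(s)s]\ge\frac{1-\omega}2\mathbb E|s|-\frac2{N-1}$, and so

$$
\sum_{i\ne j}\phi(G_{ij})G_{ij}\ge cn_1-CN. \tag{14}
$$

**Step 1: lower drift.** Put $b_{ij}=(\phi(G_{ij})-\phi(0))G_{ij}\in[0,m]$. Then

$$
\sum_{i\ne j}\phi(G_{ij})w_iw_jG_{ij}=\phi(0)(w^\top Gw-k)+\sum_{i\ne j}w_iw_jb_{ij}.
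$$

Averaging Lemma 3, with (9) and (10), gives

$$
N^2\mathcal D\Psi_\vartheta\ge c\Big(w^\top Gw+\sum_{i\ne j}w_iw_jb_{ij}+NW_\vartheta\Big)-C(N\sqrt k+k^2).
$$

We have $\bar w^2\mathbf 1^\top G\mathbf 1\le2w^\top Gw+2NW_\vartheta$. Also $\bar w^2\le4w_iw_j+4(w_i-\bar w)^2+4(w_j-\bar w)^2$, as one sees by checking whether both weights exceed $\bar w/2$. So the large bracket is at least $c\,\bar w^2\sum_{i\ne j}\phi(G_{ij})G_{ij}$. By (14),

$$
N^2\mathcal D\Psi_\vartheta\ge ckn_1/N-C(N\sqrt k+k^2).
$$

Take $k=k_0=\min\{r_0,\lceil N^{2/3}\rceil\}$ and apply (3) to $\Phi_{\vartheta,k_0}\le0$. This yields

$$
\mathrm{av}(n_1)\le CN^2/\sqrt{k_0}. \tag{15}
$$

**Step 2: upper bound on $R$.** Since $\sum_j|G_{ij}|\le N\sqrt\zeta$,

$$
\sum_{i,j}w_i^2|G_{ij}|\le2kn_1/N+2N\sqrt\zeta\,W_2 .
$$

For $B=2$, this sum controls both $\mathsf s$ and the $S$-part of $\mathsf l$. If $\zeta$ is below a small constant, its last term is absorbed by the term $-cNW_2$ from Lemma 3. Otherwise that term is at most $C\zeta^2Nk\le Ckn_1/N$. Hence

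$$
N^2\mathcal D\Psi_2\le Ckn_1/N+CN\sqrt k-ck^2 .
$$

Let $k=\lceil C'N^{2/3}\rceil$ with $C'$ large, and suppose $k\le r_0$. By (15), the right side has negative time average. Then (3) and (8) give $\lambda_k(G_t)\to0$.

**Step 3: lower bound on $R$.** We may assume $R\le N^{2/3}$. Since $\operatorname{tr}G=N$, at all late times $n_2\ge N^2/(2R)$, and so $n_2^{3/2}/N\ge N/3$. Put $\varrho=n_2^{3/2}/(Nn_3)$, which is at most one by Hölder's inequality. At late times, Lemma 5 and concavity of the logarithm give

$$
N\mathcal D\log n_3\le-c+C\sqrt\zeta+C\varrho .
$$

The function $\log n_3$ is bounded, so its average drift tends to zero. For a small constant $\epsilon'$, the times at which $\zeta\ge\epsilon'$ or $\varrho\ge\epsilon'$ therefore have lower density at least $c$.

In the first case, $n_1\ge n_2\ge\epsilon'^2N^2$. In the second, $n_1\ge n_2^2/n_3\ge\epsilon'N\sqrt{n_2}$. In both cases $n_1\ge cN^2/\sqrt R$. Comparing with (15) gives $R\ge ck_0$. $\square$

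### B.6 PROOFS OF THE PROPOSITIONS

*Proof of Proposition 1.* We may assume $k\le r_0$. Put $k'=\lceil\sqrt N\rceil$ and $\Phi=\Phi_{2,k}/k-C'\Phi_{\vartheta,k'}/k'$. For a large constant $C'$, Lemma 4 gives

$$
N^2\mathcal D\Phi\le C\sqrt N-ck\le-ck/2
$$

once $k$ is a large multiple of $\sqrt N$. By (8), $\Phi(U_0)\le C\log N$ and $\Phi\ge\log\lambda_k-C\log N$. Take expectations. $\square$

*Proof of Proposition 2.* Let $\bar Q$ be the average of the matrices $hQ$ over all batches, each embedded in $\mathbb R^{N\times N}$. A step maps $U$ to $(I+\bar Q)U$ and normalizes the rows. The matrix $\bar Q$ is symmetric with absolute row sums $O(1/N)$. Thus $\|\bar Q\|_F^2+\|\bar QU\|_F^2\le C/N$, and

$$
\delta\log\det G\ge2\operatorname{tr}\bar Q-2\langle\bar Q,G\rangle-\frac CN=4h\,\mathbb E\sum_{i\ne j}\Pi_{ij}S_{ij}-\frac CN\ge\frac{cn_2-CN}{N^2}.
$$

The last inequality uses (5), which does not depend on $\eta$, and $\sum_{i\ne j}G_{ij}\ge-N$. Since $\log\det G\le0$, we get $\mathrm{av}(n_2)\le CN$. At late times $n_2\ge N^2/(2R)$, so $R\ge cN$. $\square$
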